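# When Singular Arcs Are Not Rare: A Sharp Eccentricity Threshold for Fixed-Time Spatial Transfers in the Low-Thrust Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuel-optimal low-thrust trajectories are usually computed on the assumption that singular arcs are negligible. This work determines when the assumption is justified for fixed-time, fixed-endpoint transfers in the three-dimensional two-body problem, as the thrust-to-gravity ratio $\varepsilon$ tends to zero. For every flight time, and for departure eccentricities $e$ bounded away from one, the fraction of the reachable set for which an optimal transfer contains a singular arc tends to zero if and only if $e/\varepsilon\to\infty$. When $e=O(\varepsilon)$, a fraction of the targets that is bounded below independently of $\varepsilon$ can be reached optimally only with intermediate thrust, so no bang-bang control is optimal for them. In contrast, for small thrust, optimal planar transfers that leave a circular orbit and last less than half a period have no singular arc. All optimality statements are global and hold for the nonlinear dynamics with variable mass. The constants are not evaluated numerically.

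## I. Introduction

The maximum principle allows a fuel-optimal spacecraft to coast, to thrust at full power, or to follow a singular arc with an intermediate throttle. Numerical methods commonly disregard the third option, so it matters how often the true optimum uses it.

Singular extremals of the two-body problem go back to Lawden [2]. Robbins [3] and Kopp and Moyer [4] showed that their optimality requires the thrust to have no outward radial component. These arcs have order at least two, and their junctions typically involve chattering [5–7]. Agrachev, Beschastnyi, and Motta [8] recently proved sufficient conditions for the local optimality of singular extremals with an $L^1$ cost. Their main hypothesis requires order one and excludes the two-body problem. None of these works measures the set of targets whose global optimum is singular.

More is known for the linearized dynamics. Singular solutions exist about a circular orbit and not about an eccentric one [9, 10]. However, the linear problem is degenerate: a singular throttle can be replaced by a bang-bang one with the same endpoint and cost. See [11] for a recent quantitative version with componentwise thrust bounds. The linear theory therefore cannot decide whether intermediate thrust is needed.

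Morelli, Giordano, Bonalli, and Topputo [1] addressed the question of frequency for planar motion. They derived a necessary condition that involves only the eccentricity, the true anomaly, and the thrust angle. On a grid of inner Solar System states satisfying this condition, they found an admissible singular throttle in fewer than 10% of the cases. They concluded that singular arcs are rare, and expected their results to carry over to spatial transfers of small inclination.

This paper shows how far that conclusion extends. We fix the flight time, let the thrust-to-gravity ratio $\varepsilon$ tend to zero, and measure frequency by volume in the reachable set. This statistic differs from the one in [1]: it counts targets, and it takes global optimality into account. There are three results.

1. If the departure eccentricity is $O(\varepsilon)$, every optimal transfer is singular on some interval for a fraction of the targets that is bounded below. The inclination changes involved are only $O(\varepsilon)$.
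2. For eccentricities bounded away from one, this threshold is sharp.
3. From a circular orbit, and for flight times below half a period, the planar problem has no optimal singular arc at small thrust. Planar rarity therefore does not carry over to small inclinations.

The threshold lies at a familiar scale. An acceleration of $0.1$ mm/s² at 1 AU gives $\varepsilon\approx0.017$, which is also the eccentricity of the Earth's orbit.

The proof uses the quadratic gravity terms to remove the degeneracy of the linear problem, an idea familiar from time-free impulsive transfers [9, 12]. The main new steps are the construction of a singular global minimizer of the resulting quadratic problem for every flight time, and the proof that its singular arc persists in the original problem.

Section II sets up the problem. Section III states and proves the results, and Section IV concludes.

## II. Problem Statement

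Choose units in which the gravitational parameter and the departure radius equal one. Let $\varepsilon=T_{\max}/m(t_0)$ and $\kappa=1/(I_{\rm sp}g_0)\ge0$, and write the mass as $m=m(t_0)\exp(-\kappa V)$. The dynamics are

$$
\ddot{\mathbf r}=\mathbf g(\mathbf r)+\mathbf u,\qquad \mathbf g(\mathbf r)=-\frac{\mathbf r}{\|\mathbf r\|^3},\qquad \mathbf u=\varepsilon\exp(\kappa V)\,c\,\mathbf n,\qquad \dot V=a:=\|\mathbf u\|, \tag{1}
$$

with $V(t_0)=0$, throttle $c\in[0,1]$, and unit thrust direction $\mathbf n$. The departure state has eccentricity $e\le\bar e<1$ and true anomaly $\theta$. The flight time $T=t_f-t_0$ and the *target* $(\mathbf r,\dot{\mathbf r})(t_f)\in\mathbb R^6$ are prescribed, and $V(t_f)$ is minimized. Throughout, *optimal* means globally optimal. For small $\varepsilon$, every trajectory stays within $O(\varepsilon)$ of the coasting arc, and $a\le\varepsilon+O(\varepsilon^2)$.

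A *singular arc* is a time interval on which $0<c<1$ almost everywhere. Let $\mathcal R$ be the set of reachable targets, and define

$$
P=\frac{\operatorname{vol}\{\text{targets for which some optimal transfer has a singular arc}\}}{\operatorname{vol}\mathcal R},
$$

where vol is outer Lebesgue measure. The set $\mathcal R$ lies in a ball of radius $C\varepsilon$. It also contains a ball of radius $\varepsilon/C$, as one sees by adding small cubic polynomials to the coasting arc.

Let $G=D\mathbf g$, and let $\Gamma=D^3(1/\|\mathbf r\|)$, a symmetric trilinear form. At $\|\mathbf r\|=1$, with the index 1 denoting radial components,

$$
\Gamma(\mathbf x,\mathbf y,\mathbf z)=3[(\mathbf x\cdot\mathbf y)z_1+(\mathbf x\cdot\mathbf z)y_1+(\mathbf y\cdot\mathbf z)x_1]-15x_1y_1z_1. \tag{2}
$$

By the maximum principle, an optimal transfer has a primer vector $\mathbf p$ and a fuel costate $\rho$, not both identically zero, such that

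$$
\ddot{\mathbf p}=G\mathbf p,\quad \dot\rho=\kappa a(\|\mathbf p\|-\rho),\quad \rho(t_f)\ge0,\quad \mathbf u=a\frac{\mathbf p}{\|\mathbf p\|},\quad
c=\begin{cases}1,&\|\mathbf p\|>\rho,\\0,&\|\mathbf p\|<\rho.\end{cases} \tag{3}
$$

If $\mathbf p\equiv\mathbf 0$, then $\rho>0$ and $\mathbf u\equiv\mathbf 0$. Otherwise $\mathbf p$ has finitely many zeros.

Every reachable target admits an optimal transfer. Indeed, allowing $\|\mathbf n\|\le1$ with $\dot V=\varepsilon\exp(\kappa V)c$ makes the velocity set convex, so Filippov's theorem [13] gives a minimizer. The maximum principle then forces $\|\mathbf n\|=1$ almost everywhere on $\{c>0\}$.

When $\rho>0$, we use the switching function $S=(\|\mathbf p\|^2-\rho^2)/2$ and set $Y=\mathbf p\cdot\dot{\mathbf p}$. Differentiation gives

$$
\dot S=Y-\lambda S,\qquad \lambda=\frac{2\kappa a\rho}{\|\mathbf p\|+\rho}=O(\varepsilon), \tag{4}
$$

$$
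\dot Y=\|\dot{\mathbf p}\|^2+\mathbf p\cdot G\mathbf p,\qquad
\ddot Y=4\dot{\mathbf p}\cdot G\mathbf p+\Gamma(\mathbf p,\mathbf p,\dot{\mathbf r}),\qquad
\dddot Y=\alpha+\Gamma(\mathbf p,\mathbf p,\mathbf u), \tag{5}
$$

where $\alpha$ is a smooth function of $(\mathbf r,\dot{\mathbf r},\mathbf p,\dot{\mathbf p})$.

On a singular arc, $\|\mathbf p\|=\rho$ is a positive constant, which may be normalized to one. There $Y=\dot Y=0$, so $\dot{\mathbf p}$ is bounded by Eq. (5). With this normalization, $(\mathbf p,\dot{\mathbf p})$ is uniformly bounded and $\rho=1+O(\varepsilon)$ over the whole flight.

## III. General Results

### A. Main Statements

**Theorem 1.** *Fix $T>0$, $\kappa\ge0$, and $\Lambda\ge0$. There exist $\varepsilon_0,\eta>0$ such that the following holds for every $\varepsilon\le\varepsilon_0$ and every departure state with $e\le\Lambda\varepsilon$.*

1. *The set $\mathcal R$ contains a ball of radius $\eta\varepsilon$ such that every optimal transfer to a point of this ball has $1/5\le c\le4/5$ almost everywhere on an interval of length at least $\eta$. Moreover, $P\ge\eta$.*
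2. *If $T\le T_0$, where $T_0>0$ depends only on $\Lambda$, the interval can be taken to have length $\vartheta T$ for any prescribed $\vartheta<1$. The constants $\varepsilon_0$ and $\eta$ then also depend on $\vartheta$.*

**Theorem 2.** *Fix $T>0$, $\kappa\ge0$, and $\bar e<1$. For any sequence of problems with $\varepsilon_n\to0$ and $e_n\le\bar e$,*

$$
P_n\to0\quad\Longleftrightarrow\quad e_n/\varepsilon_n\to\infty .
$$

**Theorem 3.** *Fix $T<\pi$ and $\kappa\ge0$, let $e=0$, and restrict the motion to the plane of the departure orbit. For all sufficiently small $\varepsilon$, no optimal transfer has a singular arc.*

### B. Main Lemmas

Let $\mathbf r_c(t)$ be the unit circular orbit through the departure position, with the plane and sense of the departure orbit. Triples denote components in its radial, transverse, and normal frame. Dots on bold vectors denote inertial derivatives, and $\dot x_1$ is the derivative of the component $x_1$. The origin of time is at our disposal.

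A *free solution* solves $\ddot{\mathbf x}=G\mathbf x$ along $\mathbf r_c$. A basis of free solutions is

$$
(0,1,0),\ \ (2,-3t,0),\ \ (\sin t,2\cos t,0),\ \ (\cos t,-2\sin t,0),\ \ (0,0,\sin t),\ \ (0,0,\cos t). \tag{6}
$$

Define

$$
\mathbf q_\varphi=-\Big(\tfrac12\sin(t-\varphi),\ \cos(t-\varphi),\ \tfrac{\sqrt3}2\sin(t-\varphi)\Big),\qquad \mathbf q_\varphi^\perp=\partial_\varphi\mathbf q_\varphi .
$$

These are mutually orthogonal free solutions of unit norm. The subscript is dropped when $\varphi=0$. The first lemma is classical [9, 10].

**Lemma 1.** *Along a Kepler ellipse, $\ddot{\mathbf p}=G\mathbf p$ has a solution of constant unit norm only if $e=0$. On $\mathbf r_c$, these solutions are $(0,\pm1,0)$, the $\mathbf q_\varphi$, and their mirror images in the orbit plane.*

*Proof.* By analyticity the norm is constant for all times. By Lawden's formulas [2], the bounded solutions have components

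$$
\big(R,\ R'+(R'+D)/\Delta,\ W/\Delta\big),\qquad \Delta=1+e\cos\theta .
$$

Here $\theta$ is the running true anomaly, $D$ is constant, and $R,W$ are linear combinations of $\cos\theta$ and $\sin\theta$. Unit norm means

$$
2R'(R'+D)\Delta+(R'+D)^2+W^2=(1-R^2-R'^2)\Delta^2,
$$

where $R^2+R'^2$ is constant. If $e>0$, the third harmonic forces $R=0$, and then the first harmonic gives a contradiction. If $e=0$, the first harmonic gives $DR'=0$ and the second gives $W=\pm\sqrt3R$. ∎

In Lemmas 2 and 5, $G$ and $\Gamma$ are evaluated along $\mathbf r_c$. Set

$$
\gamma(t)=-\Gamma(\mathbf q,\mathbf q,\mathbf q)=\tfrac32\sin t\,\big(3-\tfrac54\sin^2t\big),\qquad F(t)=\sin t+\sin2t-3t\cos t .
$$

Then $\gamma>0$ on $(0,\pi)$, and $F(t)=\frac{18}{5!}t^5+O(t^7)$. Also

$$
(F/\cos t)'=(1-\cos t)^2(1+2\cos t)/\cos^2t .
$$

We have $F=\pm1$ where $\cos t=0$, $F=-3t$ where $\cos t=1$, and $F=3t/2$ where $\cos t=-1/2$. Hence **all nonzero zeros of $F$ are simple, and $F<0$ on $(-\pi/2,0)$**.

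**Lemma 2.**

1. *On free solutions, the map $\boldsymbol\psi\mapsto\mathbf q\cdot\boldsymbol\psi$ has kernel $\mathbb R\mathbf q^\perp$ and image $\mathcal F=\operatorname{span}\{1,\cos t,\cos2t,\sin2t,F\}$. At any point of $(0,\pi)$, the derivatives of orders $0,\dots,4$ are linear coordinates on $\mathcal F$.*
2. *Let $b$ be bounded and measurable, and suppose that*

$$
\ddot{\mathbf x}=G\mathbf x+b\mathbf q,\qquad \ddot{\boldsymbol\psi}=G\boldsymbol\psi+\Gamma(\mathbf q,\mathbf x,\cdot),\qquad \sigma=\mathbf q\cdot\boldsymbol\psi . \tag{7}
$$

*Then there is a linear form $A$ in $(\mathbf x,\dot{\mathbf x},\boldsymbol\psi,\dot{\boldsymbol\psi})$, with smooth coefficients, such that*

$$
\sigma^{(4)}=A-\gamma b,\qquad\text{and}\qquad \dddot\sigma(0)+4\dot\sigma(0)=3\dot x_1(0). \tag{8}
$$

*Proof.* The image and kernel follow from Eq. (6). For $f\in\mathcal F$, direct computation gives $\dddot f+4\dot f=(k_0+k_1t)\sin t$ with constants $k_0,k_1$. If $f$ has a zero of multiplicity five in $(0,\pi)$, this expression has a double zero there. It then vanishes identically, and so does $f$.

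For the second part, $\ddot\sigma=2G\mathbf q\cdot\boldsymbol\psi+2\dot{\mathbf q}\cdot\dot{\boldsymbol\psi}+\Gamma(\mathbf q,\mathbf q,\mathbf x)$. Therefore

$$
\dddot\sigma+4\dot\sigma=L_t(\boldsymbol\psi,\dot{\boldsymbol\psi})+2\Gamma(\mathbf q,\dot{\mathbf q},\mathbf x)+\frac{d}{dt}\Gamma(\mathbf q,\mathbf q,\mathbf x),
$$

where $L_t$ is linear. One more derivative gives the first identity. Taking $\mathbf x=\mathbf 0$, $b=0$ and using the formula for $\dddot f+4\dot f$ shows that $L_0=0$.

At $t=0$ we have $\mathbf q=(0,-1,0)$ and $\dot{\mathbf q}=(\frac12,0,-\frac{\sqrt3}2)$, so Eq. (2) gives $2\Gamma(\mathbf q,\dot{\mathbf q},\mathbf x)=-3x_2$. Moreover, $\Gamma(\mathbf q,\mathbf q,\mathbf x)=3x_1+6q_1\,\mathbf q\cdot\mathbf x-15q_1^2x_1$ has derivative $3\dot x_1+3x_2$ at $t=0$. The sum is $3\dot x_1$. ∎

The next lemma shows that a small switching function must vanish exactly. It adapts the weighted energy method for higher-order free boundary problems [14].

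**Lemma 3.** *Given $k,M>0$, there is $\eta_0>0$ with the following property. Let $d\le1$, and let $S\in W^{1,\infty}$ and $Y\in W^{3,\infty}$ satisfy*

$$
\dot S=Y-\lambda S,\quad|\lambda|\le1,\quad|\dddot Y|\le M,\quad S\dddot Y\le-k|S|,\quad|S|\le\eta_0d^4
$$

*on $[t_1-d,t_1+d]$. Then $S(t_1)=0$.*

*Proof.* It suffices to show that $|S|\le\eta_0(d/2)^4$ on the concentric interval of half the length, since this step can be iterated. By scaling, take $t_1=0$ and $d=1$.

A primitive of $Y$ is $O(\eta_0)$ and has a bounded fourth derivative. The Landau–Kolmogorov inequalities give

$$
|Y|\le C\eta_0^{3/4},\qquad|\dot Y|\le C\eta_0^{1/2},\qquad|\ddot Y|\le C\eta_0^{1/4}.
$$

Let $\chi\ge0$ be a smooth cutoff supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Integration by parts gives

$$
\int\chi S\dddot Y=\int\chi\dot Y^2-\int\ddot\chi Y^2+\int(\ddot\chi-\lambda\dot\chi)S\dot Y+\int\chi\lambda S\ddot Y .
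$$

Thus $(k-C\eta_0^{1/4})\int\chi|S|\le C\eta_0^{3/2}$.

Let $m_*$ be the maximum of $|S|$ on $[-\frac12,\frac12]$. Since $|\dot S|\le C\eta_0^{3/4}$, we have $\int\chi|S|\ge m_*^2/(C\eta_0^{3/4})$. Hence $m_*\le C\eta_0^{9/8}\le\eta_0/16$ for small $\eta_0$. ∎

**Lemma 4.** *Let $N$ be a bounded subanalytic set of dimension at most five. Let $s(z,t)$ be analytic near $\overline N\times[t_0,t_f]$, and let $\mathbf H(z,t)\in\mathbb R^6$ be $C^1$ near $\{s\ge0\}$. Then the points $\int_{\{s(z,\cdot)>0\}}\mathbf H(z,t)\,dt$, with $z\in N$, form a null set in $\mathbb R^6$.*

*Proof.* By cell decomposition [15], $N$ splits into finitely many $C^1$ manifolds of dimension at most five. Over each of them, $\{s>0\}$ consists of a fixed number of intervals whose endpoints are $C^1$ in $z$. The integral is thus a $C^1$ map on each manifold, and its image is null. ∎

We now introduce the limit problem. Fix a triple $\boldsymbol\nu$. For measurable $b:[t_0,t_f]\to[0,1]$, define

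$$
\ddot{\mathbf x}_b=G\mathbf x_b+b\mathbf q,\quad \mathbf x_b(t_0)=\mathbf 0,\quad\dot{\mathbf x}_b(t_0)=\boldsymbol\nu,\qquad Q(b)=-\frac12\int_{t_0}^{t_f}\Gamma(\mathbf q,\mathbf x_b,\mathbf x_b)\,dt .
$$

The *endpoint* of $b$ is $(\mathbf x_b,\dot{\mathbf x}_b)(t_f)$. The functional $Q$ is not convex in general.

**Lemma 5.** *For every $T>0$ and $\boldsymbol\nu$, there are a choice of $t_0$, a compact interval $I\subset[t_0,t_f]\cap(0,\pi)$ of positive length, and a control $b^*$ such that:*

1. *$b^*$ is continuous on $I$, with values in $[\frac14,\frac34]$;*
2. *$b^*$ is the unique minimizer of $Q$ among the controls with the same endpoint.*

*If $T$ is small enough in terms of a bound on $\|\boldsymbol\nu\|$, one can take $I=[t_0,t_f]$.*

*Proof.* **Step 1: a comparison formula.** Let $b$ and $b^*$ have the same endpoint, and put $h=b-b^*$ and $\boldsymbol\xi=\mathbf x_b-\mathbf x_{b^*}$. Let $\sigma$ be associated with $\mathbf x_{b^*}$ as in Eq. (7). Since $\boldsymbol\xi$ and $\dot{\boldsymbol\xi}$ vanish at both ends, integration by parts gives

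$$
Q(b)-Q(b^*)=-\int\sigma h-\frac12\int\Gamma(\mathbf q,\boldsymbol\xi,\boldsymbol\xi). \tag{9}
$$

Let $Z(t)=\int_{t_0}^t(t-\tau)h(\tau)\,d\tau$ and $\boldsymbol\zeta=\boldsymbol\xi-Z\mathbf q$. Then $\ddot{\boldsymbol\zeta}=G\boldsymbol\zeta-2\dot Z\dot{\mathbf q}$, with zero initial data. Variation of constants and one integration by parts give the first inequality below, and Young's inequality gives the second:

$$
\|\boldsymbol\zeta(t)\|\le C\int_{t_0}^t|Z|,\qquad
-\frac12\Gamma(\mathbf q,\boldsymbol\xi,\boldsymbol\xi)\ge\frac\gamma4Z^2-\frac C\gamma\|\boldsymbol\zeta\|^2\quad\text{where }\gamma>0. \tag{10}
$$

**Step 2: short flight times.** Take $t_0=\pi/2$. By Lemma 2, the initial data of $\boldsymbol\psi$ can be chosen, with a bound depending only on $\|\boldsymbol\nu\|$, so that $\sigma=\dot\sigma=\ddot\sigma=\dddot\sigma=0$ and $A=\gamma/2$ at $t_0$. Solve the linear system (7) with the feedback $b^*=A/\gamma$. Then $\sigma\equiv0$, and $b^*\in[\frac14,\frac34]$ if $T$ is small.

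Equations (9) and (10) give $Q(b)-Q(b^*)\ge(\frac14-CT^2)\int Z^2$. This proves the last assertion of the lemma.

**Step 3: a candidate switching function for arbitrary $T$.** Take $t_0=-\min(1,T/2)$, so that $-\pi/2<t_0<0<t_f$. The singular arc will be placed near a small time $\delta>0$. In the rest of the proof, constants are independent of $\delta$ and $b$.

Let $w_0$ be the value of $\dot x_1(0)$ for $b=0$. Set $b_0=0$ if $w_0>0$, and $b_0=1$ otherwise. Let $\mathcal B$ be the set of controls equal to $b_0$ on $[t_0,0]$. By Eq. (6), every $b\in\mathcal B$ gives the same value

$$
w:=\dot x_1(0)=w_0+b_0\int_{t_0}^0(q_1\cos t-2q_2\sin t)\,dt=w_0-\tfrac34b_0\sin^2t_0 .
$$

Thus $w\neq0$, and $w<0$ exactly when $b_0=1$.

For $b\in\mathcal B$, let $U_b$ be the function $\sigma$ of Eq. (7) with $\mathbf x=\mathbf x_b$ and $\boldsymbol\psi(0)=\dot{\boldsymbol\psi}(0)=\mathbf 0$. It is uniformly bounded in $W^{4,\infty}$. By Lemma 2, there is a unique $f_b\in\mathcal F$ such that $\sigma_b=U_b+f_b$, which is again of the form (7), satisfies

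$$
\sigma_b^{(j)}(\delta)=0\quad(0\le j\le3),\qquad A_b(\delta)=\gamma(\delta)/2. \tag{11}
$$

Here $A_b=\sigma_b^{(4)}+\gamma b$ is the Lipschitz function in Eq. (8). In particular, $f_b^{(j)}(\delta)=O(1)$ for $j\le4$.

Write $f_b=KF+\tilde f$ with $\tilde f\in\operatorname{span}\{1,\cos t,\cos2t,\sin2t\}$. The derivatives of orders $0,1,2,4$ at the origin are coordinates on this span, and $F^{(j)}(\delta)=O(\delta)$ for $j\le4$. Hence $\tilde f=O(1+|K|\delta)$. Integrating $f_b^{(5)}$ from $\delta$ gives

$$
\sigma_b^{(4)}(t)=18K(t-\delta)\big(1+O(\delta+|t|)\big)+O(1). \tag{12}
$$

Integrate Eq. (12) from $\delta$ to $0$, using Eq. (11), and apply the second identity in Eq. (8):

$$
3w=\dddot\sigma_b(0)+4\dot\sigma_b(0)=9K\delta^2\big(1+O(\delta)\big)+O(\delta).
$$

Consequently, as $\delta\to0$ and uniformly in $b\in\mathcal B$,

$$
K\delta^2\to w/3,\qquad \delta^2\sigma_b\to wF/3\quad\text{in }C^1[t_0,t_f]. \tag{13}
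$$

Set $d=\delta^{3/2}$ and $J=[\delta-d,\delta+d]$. Four integrations of Eq. (12) give

$$
\sigma_b(t)=\tfrac3{20}K(t-\delta)^5\big(1+O(\delta+|t|)\big)+O\big((t-\delta)^4\big).
$$

Outside $J$, the last term has relative size $O(\delta^{1/2})$. Fix a small $t_*>0$. Use this expansion on $[-t_*,t_*]$, and use Eq. (13) with $F<0$ on $[t_0,-t_*]$. For small $\delta$ we obtain

$$
\frac{\sigma_b(t)}{w\,(t-\delta)^5}\ge\frac1{C\delta^2}\qquad\text{on }\mathcal N:=[t_0,t_*]\setminus J. \tag{14}
$$

On $[t_*,t_f]$ the zeros of $F$ are simple, so Eq. (13) also gives

$$
\operatorname{meas}\{t\in[t_*,t_f]:\ \delta^2|\sigma_b(t)|\le s\}\le Cs\qquad\text{for all }s\ge0. \tag{15}
$$

**Step 4: construction of $b^*$.** For fixed $\delta$, the functions $A_b/\gamma$ are uniformly Lipschitz on $J$ and equal $1/2$ at $\delta$. Choose a compact interval $I\subset J$, centered at $\delta$, on which they all lie in $[\frac14,\frac34]$.

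Let $\Phi(b)$ be the set of controls that equal $A_b/\gamma$ on $I$ and that, outside $I$, equal $1$ where $\sigma_b>0$ and $0$ where $\sigma_b<0$. By Eq. (14) and the choice of $b_0$, we have $\Phi(b)\subset\mathcal B$.

The set $\mathcal B$ is convex and weak-$*$ compact. The maps $b\mapsto\sigma_b$ and $b\mapsto A_b$ take weak-$*$ convergence to uniform convergence. Hence $\Phi$ has a closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem [16] provides $b^*\in\Phi(b^*)$.

Write $\sigma=\sigma_{b^*}$. On $I$ we have $\sigma^{(4)}=0$, so $\sigma=0$ there by Eq. (11). For any control $b$ with the same endpoint as $b^*$, it follows that

$$
-\int\sigma h=\int|\sigma||h|=:E .
$$

**Step 5: global minimality.** For measurable $\phi:(0,\infty)\to[0,1]$ and $j\ge0$,

$$
\Big(\int\tau^j\phi\Big)^2=2\int\tau^j\phi(\tau)\int_0^\tau s^j\phi(s)\,ds\,d\tau\le2\int\tau^{2j+1}\phi. \tag{16}
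$$

Equation (14) gives $\int_{\mathcal N}|\tau-\delta|^5|h|\le C\delta^2E$. Put $M=\int_{t_*}^{t_f}|h|$. Equation (15) gives $\delta^2E\ge s(M-Cs)$ for all $s\ge0$, and therefore $M^2\le C\delta^2E$.

First let $t\notin J$. Solve for $\boldsymbol\xi$ forward from $t_0$ if $t<\delta$, and backward from $t_f$ if $t>\delta$. The kernel is $O(|t-\tau|)$, so

$$
\|\boldsymbol\xi(t)\|\le CM+C\int_{\tau\in\mathcal N,\ |\tau-\delta|\ge|t-\delta|}|\tau-\delta|\,|h|\,d\tau .
$$

Equation (16) with $j=1$ yields $\|\boldsymbol\xi(t)\|^2\le C\delta^2E/|t-\delta|^2$. Thus

$$
\int_{[t_0,t_f]\setminus J}\|\boldsymbol\xi\|^2\le C\delta^2E/d=C\delta^{1/2}E. \tag{17}
$$

Next, $\int_{t_0}^{\delta-d}|Z|\le\int_{t_0}^{\delta-d}(\delta-\tau)^2|h|$. By Eq. (16) with $j=2$, the square of this quantity is at most $C\delta^2E$. Equation (10) therefore gives

$$
\|\boldsymbol\zeta\|^2\le C\delta^2E+Cd\int_JZ^2\qquad\text{on }J.
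$$

Since $\gamma\ge4\delta$ on $J$,

$$
-\frac12\int_J\Gamma(\mathbf q,\boldsymbol\xi,\boldsymbol\xi)\ge\Big(\delta-\frac{Cd^2}\delta\Big)\int_JZ^2-C\delta d\,E. \tag{18}
$$

Insert Eqs. (17) and (18) into Eq. (9), and recall that $d^2=\delta^3$. For small $\delta$,

$$
Q(b)-Q(b^*)\ge\frac E2+\frac\delta2\int_JZ^2 .
$$

If the right-hand side vanishes, then $h=0$ outside $J$ by Eqs. (14) and (15), and $h=\ddot Z=0$ on $J$. ∎

### C. Proof of Theorem 1

Write $\mathbf r=\mathbf r_c+\varepsilon\mathbf x$. Then $\mathbf x(t_0)=\mathbf 0$ and

$$
\boldsymbol\nu:=\dot{\mathbf x}(t_0)=\frac e\varepsilon\Big[\big(\sin\theta,\tfrac12\cos\theta,0\big)+O(e)\Big], \tag{19}
$$

so $\|\boldsymbol\nu\|\le2\Lambda$ for small $\varepsilon$. Denote the scaled target by $\mathbf y=(\mathbf x,\dot{\mathbf x})(t_f)$.

Fix $\boldsymbol\nu^*$ with $\|\boldsymbol\nu^*\|\le2\Lambda$. Take $b^*$ and $I$ from Lemma 5, and let $\mathbf y^*$ be the endpoint of $b^*$. Let $I'$ be any compact interval in the interior of $I$.

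**Claim.** *If $\varepsilon>0$ and $(\varepsilon,\boldsymbol\nu,\mathbf y)$ is sufficiently close to $(0,\boldsymbol\nu^*,\mathbf y^*)$, then the target is reachable, and every optimal transfer has $1/5\le c\le4/5$ almost everywhere on $I'$.*

The theorem follows by covering the ball $\|\boldsymbol\nu\|\le2\Lambda$ with finitely many of these neighborhoods, since $\operatorname{vol}\mathcal R\le C\varepsilon^6$. For its second part, take $I=[t_0,t_f]$ and $I'$ of length $\vartheta T$.

**Step 1: reachability.** For small $f\in\mathcal F$ and small $\varphi$, the control

$$
\mathbf u=\varepsilon\,(b^*+f\,1_I)\,\mathbf q_\varphi \tag{20}
$$

is admissible. Its scaled endpoint depends smoothly on $(\varepsilon,\boldsymbol\nu,f,\varphi)$, including at $\varepsilon=0$. We show that the derivative with respect to the six variables $(f,\varphi)$ is invertible at $(0,\boldsymbol\nu^*,0,0)$.

Every linear functional of the endpoint has the form $(\boldsymbol\psi\cdot\dot{\mathbf x}-\dot{\boldsymbol\psi}\cdot\mathbf x)(t_f)$ for a free solution $\boldsymbol\psi$. If it annihilates the range of the derivative, then

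$$
\int_I(\boldsymbol\psi\cdot\mathbf q)f=0\quad\text{for all }f\in\mathcal F,\qquad\int b^*\,\boldsymbol\psi\cdot\mathbf q^\perp=0 .
$$

By Lemma 2, the first condition makes $\boldsymbol\psi$ a multiple of $\mathbf q^\perp$. The second then gives $\boldsymbol\psi=\mathbf 0$.

By the implicit function theorem, all nearby targets are reached exactly by controls (20), with $(f,\varphi)\to0$ as $(\varepsilon,\boldsymbol\nu,\mathbf y)\to(0,\boldsymbol\nu^*,\mathbf y^*)$.

**Step 2: convergence of optimal controls.** Consider any sequence $(\varepsilon_n,\boldsymbol\nu_n,\mathbf y_n)\to(0,\boldsymbol\nu^*,\mathbf y^*)$ and any optimal controls $\mathbf u_n$. It suffices to prove the conclusion of the claim along a subsequence. Let $(f_n,\varphi_n)$ be given by Step 1.

Expand $\mathbf g$ about $\mathbf r_c$ and integrate the equation of motion against $\mathbf q_\varphi$. Every admissible control satisfies

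$$
V(t_f)=\varepsilon\big[\mathbf q_\varphi\cdot\dot{\mathbf x}-\dot{\mathbf q}_\varphi\cdot\mathbf x\big]_{t_0}^{t_f}+\int(a-\mathbf q_\varphi\cdot\mathbf u)-\frac{\varepsilon^2}2\int\Gamma(\mathbf q_\varphi,\mathbf x,\mathbf x)+O(\varepsilon^3).
$$

Apply this with $\varphi=\varphi_n$ to both $\mathbf u_n$ and the control (20). The boundary terms agree, so optimality gives

$$
\varepsilon_n^{-2}\int(a_n-\mathbf q_{\varphi_n}\cdot\mathbf u_n)-\frac12\int\Gamma(\mathbf q,\mathbf x_n,\mathbf x_n)\le Q(b^*)+o(1). \tag{21}
$$

The first integrand is nonnegative and the second integral is bounded. Moreover,

$$
\|\mathbf u_n-a_n\mathbf q_{\varphi_n}\|^2=2a_n(a_n-\mathbf q_{\varphi_n}\cdot\mathbf u_n).
$$

With $b_n=a_n/\varepsilon_n$, it follows that $\mathbf u_n/\varepsilon_n-b_n\mathbf q\to\mathbf 0$ in $L^2$.

Along a subsequence, $b_n$ converges weak-$*$ to some $\bar b$ with values in $[0,1]$, and $\mathbf x_n\to\mathbf x_{\bar b}$ in $C^1$. Thus $\bar b$ has endpoint $\mathbf y^*$, and Eq. (21) gives $Q(\bar b)\le Q(b^*)$. By Lemma 5, $\bar b=b^*$.

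**Step 3: convergence of the costates.** For large $n$ we have $\mathbf u_n\not\equiv\mathbf 0$, so the initial data of $\mathbf p_n$ can be normalized to unit length. Along a subsequence, $\mathbf p_n$ converges in $C^1$ to a nonzero free solution $\bar{\mathbf p}$.

Passing to the weak limit in $\mathbf u_n/\varepsilon_n=b_n\mathbf p_n/\|\mathbf p_n\|$ shows that $\bar{\mathbf p}=k(t)\mathbf q$ on $I$, with $k\ge0$. Hence $\ddot k\mathbf q+2\dot k\dot{\mathbf q}=\mathbf 0$. Since $\dot{\mathbf q}$ is nonzero and orthogonal to $\mathbf q$, the function $k$ is constant. After rescaling, $\mathbf p_n\to\mathbf q$.

Every fixed subinterval of $I$ contains a zero of $\|\mathbf p_n\|-\rho_n$ for large $n$. Otherwise, along a subsequence, $b_n=0$ throughout that subinterval or $b_n\ge1$ throughout it, contradicting $\frac14\le b^*\le\frac34$. Equation (3) now gives $\rho_n\to1$ uniformly.

Thus the zeros of $S_n$ become dense in $I$. By Eq. (4) and Rolle's theorem, applied to $S_n\exp\int\lambda_n$, so do the zeros of $Y_n$.

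**Step 4: the singular arc.** Let $\mathbf p_n^0$ be the free solution with the initial data of $\mathbf p_n$, and set $Y_n^0=\mathbf p_n^0\cdot\dot{\mathbf p}_n^0$. By Gronwall's inequality, $(\mathbf r_n,\dot{\mathbf r}_n,\mathbf p_n,\dot{\mathbf p}_n)$ differs from $(\mathbf r_c,\dot{\mathbf r}_c,\mathbf p_n^0,\dot{\mathbf p}_n^0)$ by $O(\varepsilon_n)$ in $W^{1,\infty}$. Hence, by Eq. (5),

$$
Y_n-Y_n^0=O(\varepsilon_n),\qquad\alpha_n-\dddot Y_n^0=O(\varepsilon_n)\qquad\text{in }W^{1,\infty}.
$$

The $Y_n^0$ lie in a fixed finite-dimensional space of analytic functions, and they are $O(\varepsilon_n)$ at the zeros of $Y_n$. They are therefore $O(\varepsilon_n)$ in every norm on that space. Otherwise, a normalized subsequence would converge to a nonzero analytic function vanishing on $I$.

It follows that $\alpha_n/\varepsilon_n$ is uniformly bounded and uniformly Lipschitz. On $I$, Eq. (5) reads

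$$
\dddot Y_n/\varepsilon_n=\alpha_n/\varepsilon_n-\gamma_nb_n,\qquad\gamma_n\to\gamma\ \text{ uniformly}. \tag{22}
$$

So $Y_n/\varepsilon_n$ is bounded in $W^{3,\infty}(I)$. Since its zeros become dense, it tends to zero uniformly, and by Eq. (4) so does $S_n/\varepsilon_n$. Taking weak limits in Eq. (22) and using equicontinuity gives

$$
\alpha_n/\varepsilon_n\to\gamma b^*\quad\text{uniformly on }I.
$$

We have $b_n\ge1$ where $S_n>0$, and $b_n=0$ where $S_n<0$. For large $n$, Eq. (22) therefore gives

$$
S_n\dddot Y_n/\varepsilon_n\le-\tfrac15\big(\min_I\gamma\big)|S_n|\quad\text{on }I.
$$

Lemma 3, applied to $S_n/\varepsilon_n$ and $Y_n/\varepsilon_n$ about each point of $I'$, shows that $S_n\equiv0$ on $I'$. Then $Y_n\equiv0$ there, and Eq. (22) gives

$$
c_n=\exp(-\kappa V_n)\,\frac{\alpha_n}{\varepsilon_n\gamma_n}\to b^*\quad\text{uniformly on }I'.
$$

This proves the claim and the theorem. ∎

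### D. Proof of Theorem 2

If $e_n/\varepsilon_n$ has a bounded subsequence, Theorem 1 shows that $P_n$ does not tend to zero.

Conversely, let $e_n/\varepsilon_n\to\infty$. By a subsequence argument, we may assume that $(e_n,\theta_n)\to(e,\theta)$. Scale each target by subtracting the endpoint of the coasting arc and dividing by $\varepsilon_n$. Let $\mathcal S_n$ be the set of scaled targets counted by $P_n$, and let $\mathcal S$ be the compact set of subsequential limits of points of $\mathcal S_n$.

Every neighborhood of $\mathcal S$ eventually contains $\mathcal S_n$, and the scaled reachable sets contain balls of a fixed radius. It therefore suffices to prove that $\mathcal S$ is null.

Take $\mathbf y\in\mathcal S$ and a corresponding sequence of optimal transfers. Choose a time $t_n$ on each singular arc, and normalize $\|\mathbf p_n(t_n)\|=\rho_n(t_n)=1$. Along a subsequence, $t_n\to\bar t$, $\rho_n\to1$, $\mathbf u_n/\varepsilon_n\rightharpoonup\bar{\mathbf u}$, and $\mathbf p_n\to\bar{\mathbf p}$ in $C^1$. Here $\bar{\mathbf p}$ is a primer along the limiting ellipse, and

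$$
\|\bar{\mathbf p}(\bar t)\|=1,\qquad\bar{\mathbf p}(\bar t)\cdot\dot{\bar{\mathbf p}}(\bar t)=0,\qquad\mathbf y=\int B(t)\bar{\mathbf u}(t)\,dt, \tag{23}
$$

where $B$ is the analytic $6\times3$ influence matrix of the linearized dynamics.

**Case 1: $\|\bar{\mathbf p}\|$ is not constant.** By Eq. (3), $\bar{\mathbf u}$ equals $\bar{\mathbf p}/\|\bar{\mathbf p}\|$ where $\|\bar{\mathbf p}\|>1$, and it vanishes almost everywhere else.

The initial data of nonconstant-norm primers that satisfy the first two conditions in Eq. (23) at some time form a subanalytic subset of $\mathbb R^6$. This set meets each ray in finitely many points, because a nonconstant analytic function has finitely many critical values on $[t_0,t_f]$. Its dimension is thus at most five. By Lemma 4, the corresponding $\mathbf y$ form a null set.

**Case 2: $\|\bar{\mathbf p}\|\equiv1$.** By Lemma 1, $e=0$ and, up to reflection, $\bar{\mathbf p}$ is $(0,\pm1,0)$ or some $\mathbf q_\varphi$. The control $\bar{\mathbf u}$ is parallel to $\bar{\mathbf p}$.

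For each such $\bar{\mathbf p}$, some nonzero free solution is orthogonal to it at all times. Hence $\mathbf y$ lies in a hyperplane determined by $\bar{\mathbf p}$, and finitely many choices of $\bar{\mathbf p}$ may be discarded.

Let $\mathbf x^0$ be the free solution with $\mathbf x^0(t_0)=\mathbf 0$ and $\dot{\mathbf x}^0(t_0)=(\sin\theta,\frac12\cos\theta,0)$. Then $\dot x_1^0(t)=\sin(\theta+t-t_0)$. We discard the tangential primers and the two phases $\varphi$ with $\dot x_1^0(\varphi)=0$.

Choose $\varphi_n\to\varphi$ to minimize the distance $d_n$ between the initial data of $\mathbf p_n$ and those of $\mathbf q_{\varphi_n}$. Put $\ell_n=d_n+e_n$. Since $\varepsilon_n=o(\ell_n)$, Eq. (19) and Gronwall's inequality give, along a subsequence,

$$
\frac{e_n}{\ell_n}\to k\in[0,1],\qquad\frac{\mathbf r_n-\mathbf r_c}{\ell_n}\to k\mathbf x^0,\qquad\frac{\mathbf p_n-\mathbf q_{\varphi_n}}{\ell_n}\to\boldsymbol\psi\quad\text{in }C^1,
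$$

where $\ddot{\boldsymbol\psi}=G\boldsymbol\psi+k\Gamma(\mathbf q_\varphi,\mathbf x^0,\cdot)$. The initial data $\boldsymbol\psi_0\in\mathbb R^6$ of $\boldsymbol\psi$ are orthogonal to those of $\mathbf q_\varphi^\perp$, and

$$
k+\|\boldsymbol\psi_0\|=1. \tag{24}
$$

Let $\sigma=\mathbf q_\varphi\cdot\boldsymbol\psi$. Then $Y_n/\ell_n\to\dot\sigma$ and $\sigma(\bar t)=\dot\sigma(\bar t)=0$. Equation (4) gives $S_n/\ell_n\to\sigma$ uniformly.

Temporarily drop the normalization (24) and allow any real $k$. The pairs $(k,\boldsymbol\psi_0)$ then form a six-dimensional vector space, on which the map to $\sigma$ is injective. Indeed, suppose that the analytic function $\sigma$ vanishes identically. Equation (8), shifted by $\varphi$, gives $k\dot x_1^0(\varphi)=0$, so $k=0$. Lemma 2 and the orthogonality condition then give $\boldsymbol\psi_0=\mathbf 0$.

In particular, our limit $\sigma$ is not identically zero, and therefore

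$$
\bar{\mathbf u}=\mathbf q_\varphi\,1_{\{\sigma>0\}}.
$$

The six-dimensional space of functions $\sigma$ contains the constants. Adding a generic constant removes all multiple zeros in $[t_0,t_f]$. Thus the functions with a multiple zero form a subanalytic cone of dimension at most five. Imposing Eq. (24) leaves dimension at most four, and varying $\varphi$ gives at most five. Lemma 4 again shows that the corresponding $\mathbf y$ form a null set. ∎

### E. Proof of Theorem 3

We use the necessary condition of Robbins [3] and Kopp and Moyer [4] (see also [7, Corollary 1]): *on an optimal singular arc, $\cos\beta\le0$*, where $\beta$ is the angle from $\mathbf r$ to $\mathbf p$.

Suppose that optimal singular arcs exist for arbitrarily small $\varepsilon$. Write $r=\|\mathbf r\|$, let $\Omega$ be the angular rate of $\mathbf r$, and let $\omega=\Omega+\dot\beta$ be that of $\mathbf p$. On the arc $\|\mathbf p\|=1$, and the two components of $\ddot{\mathbf p}=G\mathbf p$ are

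$$
r^3\omega^2=1-3\cos^2\beta,\qquad r^3\dot\omega=-\tfrac32\sin2\beta. \tag{25}
$$

Differentiating the first equation and using the second gives

$$
(1-3\cos^2\beta)\,\dot r/r=(2\omega-\Omega)\sin2\beta. \tag{26}
$$

This is the algebraic condition of [1], in its two branches with equal signs.

The quantities $r-1$, $\dot r$, $\ddot r$, $\Omega-1$, and $\dot\Omega$ are $O(\varepsilon)$. Equation (26) and its derivative therefore give

$$
(2\omega-1)\sin2\beta=O(\varepsilon),\qquad2(\omega-1)(2\omega-1)\cos2\beta-3\sin^22\beta=O(\varepsilon).
$$

Together with Eq. (25), these relations force $\cos\beta\to0$ and $\omega\to1$ uniformly on the arc.

If $\cos\beta\equiv0$ on the arc, Eq. (26) makes $r$ constant. The radial equation of motion then makes the angular momentum constant, so the thrust vanishes, which is impossible. Hence there is a time $t_1$ on the arc with $s:=-\cos\beta(t_1)>0$. Let $\varsigma=\operatorname{sign}\sin\beta(t_1)$. For small $\varepsilon$, Eq. (26) gives

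$$
\varsigma\,\dot r(t_1)\le-s. \tag{27}
$$

Put $V_1=V(t_1)=O(\varepsilon)$. On $[t_0,t_1]$, the state is within $O(V_1)$ of the circular one. Equations (27) and (25) give $s=O(V_1)$ and $\omega(t_1)=1+O(V_1)$. By Gronwall's inequality, $\mathbf p$ is within $O(V_1)$ of the free solution $(0,\varsigma,0)$ in $C^1[t_0,t_1]$. Thus, on this interval,

$$
\varsigma\sin\beta(t)\ge\tfrac12,\qquad|\cos\beta(t)|\le s+CV_1(t_1-t).
$$

Let $\ell=r^2\Omega$ and $k=\ell^2/r^3-1/r^2$. The equations of motion give

$$
\ddot r=k+a\cos\beta,\qquad\dot k=-\big(1+O(V_1)\big)\dot r+\big(2+O(V_1)\big)a\sin\beta,
$$

with $\dot r(t_0)=k(t_0)=0$. In this linear system, the response of $\dot r(t_1)$ to a unit jump of $k$ at time $t$ is $\sin(t_1-t)+O(V_1(t_1-t))$. Because $T<\pi$, this is at least $(t_1-t)/C$. Variation of constants now gives

$$
\varsigma\,\dot r(t_1)\ge\int_{t_0}^{t_1}a(t)\Big[\big(C^{-1}-CV_1\big)(t_1-t)-Cs\Big]dt\ge-CV_1s .
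$$

For small $\varepsilon$, this contradicts Eq. (27). ∎

### F. Summary of the Theoretical Results

For a fixed flight time and $\varepsilon\to0$, the results are as follows.

| Motion | Departure orbit | Flight time | Optimal singular arcs |
|---|---|---|---|
| Spatial | $e=O(\varepsilon)$ | Any | Unavoidable for a fraction of targets that is bounded below |
| Spatial | $e/\varepsilon\to\infty$, $e\le\bar e<1$ | Any | Present for a vanishing fraction of targets |
| Planar | $e=0$ | Less than half a period | Absent |

The difference between the first and last rows comes from the primer $\mathbf q$. Its normal component is $\sqrt3$ times its radial component, however small the thrust and the resulting inclination are. A nearly planar trajectory can therefore have an optimal thrust direction that is far from planar.

## IV. Conclusions

For fixed-time spatial two-body transfers in the low-thrust limit, with the departure eccentricity bounded away from one, optimal singular arcs are rare exactly when the eccentricity is large compared with the thrust-to-gravity ratio. When it is not, intermediate thrust is required for global optimality on a nonvanishing fraction of the reachable set, for every flight time. Consequently, no upper bound on their frequency can tend to zero uniformly as the thrust, the eccentricity, and the inclination change become small.

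The results concern exact optimality and are asymptotic. They do not give the numerical value of this fraction for a particular mission, nor the fuel lost by a bang-bang approximation. The limit functional $Q$ is a natural starting point for computing both.
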